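# A Short Convergence Proof for Decentralized Wasserstein Prompt Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

D-FROST tunes prompts over a network by alternating local gradient steps with approximate Wasserstein barycenters. Its main theorem states that the network barycenter reaches an $\mathcal O(\eta^2L^2G^2+\delta^2/\eta^2)$ neighborhood of stationarity, where $\eta$ is the step size and $\delta$ is the merge error. The original argument passes through a kernel embedding, a consensus theorem and a tangent-space tracking estimate. In this work, we derive the bound from two elementary lemmas and one change of variables. The proof covers every mixing factor $\rho<1$, does not need bounded prompts, and allows barycenters to be non-unique. Our constant is polynomial in the numbers of prompts and clients and in $1/(1-\rho)$. An extra $\mathcal O(1/T)$ term appears if the clients start from different prompts. Examples show that the original statement fails without such a term, and that its constant must grow with the number of prompts.

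## 1 Introduction

In decentralized prompt tuning, each client holds an unordered set of $n$ prompts and communicates only with its neighbors. Nguyen, Ngo, Hoang, and Thai (2026) view these sets as empirical measures and merge them by optimal transport. Their main result, Theorem 3, bounds the average squared Wasserstein gradient at the network barycenter over $T$ rounds by

$$
\frac{2(\mathcal F(\mu_{\rm avg}^{(0)})-\mathcal F^*)}{\eta T}
+\mathcal O\Big(\frac{\eta^2L^2G^2}{1-\mathcal D\rho^2}\Big)
+\mathcal O\Big(\frac{L^2\delta^2}{1-\mathcal D\rho^2}+\frac{\delta^2}{\eta^2}\Big). \tag{1}
$$

It assumes $\eta\le 1/L$, bounded prompts, and $\alpha:=6\mathcal D\rho^2(1+\eta^2L^2)<1$, where $\mathcal D\ge1$ compares two metrics.

A proof faces two challenges. First, taking barycenters is nonlinear, so it need not contract disagreement by the factor $\rho$. Second, barycenters can jump under small perturbations. Clients typically disagree by $\eta G$, while (1) requires following their barycenter to the finer accuracy $\eta^2LG+\delta$.

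We shift each client by an explicit gradient step that cancels its first-order disagreement. The shifted clients agree to the finer accuracy, so the triangle inequality is enough to follow the barycenter.

**Contributions.**

- (i) We prove the stationarity bound using only the triangle inequality, Taylor's formula, the spectral bound on the mixing matrix and the contraction mapping principle. No kernel embedding, average-preservation lemma, dispersion lemma or exponential map is needed.
- (ii) We remove the bounded-support assumption and the condition $\alpha<1$, and keep the leading term of (1) unchanged.
- (iii) We make the merge error, the initialization and the hidden constants explicit. Three examples show why each needs care.

## 2 Related Works

### 2.1 Decentralized Learning and Prompt Tuning

The only earlier argument for (1) that we know is that of Nguyen et al. (2026). We keep their model and their final descent step, which is standard (see also Lian et al. 2017). We use none of their lemmas.

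Their Lemmas 2 and 4 treat barycenters as mixtures. Their Lemma 4 also needs $W_2$ to be at most a constant multiple of the maximum mean discrepancy on a bounded set. This is false: between $\delta_0$ and $(1-s)\delta_0+s\delta_x$, the two distances are proportional to $\sqrt s$ and to $s$, respectively. Our proof therefore also repairs the result.

Our shift is an instance of the Poisson-equation device from stochastic approximation (Benveniste, Métivier, and Priouret 1990). Its Euclidean counterpart is the first-order bias of decentralized gradient descent, studied by Versini, Mangold, and Dieuleveut (2026).

### 2.2 Wasserstein Consensus and Barycenters

Consensus by local barycenters was proved on the line by Bishop and Doucet (2021). Jung and Jung (2025) treat absolutely continuous measures on $\mathbb R^d$, using the decay of second moments to obtain convergence without a rate. Our Lemma 1 obtains a rate for empirical measures by shrinking each cluster of atoms separately. Such clustering is familiar from Almgren's multiple-valued functions (De Lellis and Spadaro 2011). Qiao et al. (2026) study a different iteration, which averages labeled supports linearly.

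Lemma 2 uses the fact that potentials with zero weighted sum cancel from the barycenter objective. This idea underlies the duality of Agueh and Carlier (2011) and the variance inequality of Chewi et al. (2020).

## 3 Preliminaries

### 3.1 Communication Network

There are $M$ clients and a nonnegative mixing matrix $W\in\mathbb R^{M\times M}$. We write $J=\frac1M\mathbf 1\mathbf 1^\top$ and $\rho=\|W-J\|_2$.

### 3.2 Measures and Wasserstein Distance

All measures below are finitely supported probability measures on $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product of random vectors. Thus $W_2(\mu,\nu)$ is the minimum of $\|X-Y\|$ over $X\sim\mu$ and $Y\sim\nu$.

A *prompt measure* is uniform on $n$ points, with repetitions allowed. By Birkhoff's theorem, two prompt measures have an optimal coupling given by a permutation.

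A *barycenter* of $\mu=(\mu_v)_v$ with probability weights $w$ is any minimizer $\zeta$ of

$$
R_w(\zeta,\mu):=\Big(\sum_v w_vW_2^2(\zeta,\mu_v)\Big)^{1/2}.
$$

Minimizing over all of $\mathcal P_2(\mathbb R^d)$ gives the same barycenters. Indeed, gluing optimal couplings shows that they are the laws of $\sum_vw_vY_v$ under the couplings of $Y_v\sim\mu_v$ with least expected weighted variance.

For a functional $f$ and $X\sim\mu$, we put $f(X)=f(\mu)$ and $\nabla f(X)=\nabla_{W_2}f(\mu)(X)$. A gradient step is denoted by

$$
\mathsf P_f\mu:=\operatorname{law}\big(X-\eta\nabla f(X)\big).
$$

It maps prompt measures to prompt measures.

## 4 Decentralized Wasserstein Prompt Tuning

The shared objective is $\mathcal F=\frac1M\sum_u\mathcal F_u$. Client $u$ starts from a fixed prompt measure $\mu_u^{(0)}$. In round $t$, it first computes

$$
\mu_u^{+(t)}=\mathsf P_{\mathcal F_u}\mu_u^{(t-1)}.
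$$

The possibly random `Merge` step then returns a prompt measure $\mu_u^{(t)}$. This approximates a barycenter $\nu_u^{(t)}$ of $(\mu_v^{+(t)})_v$ with weights $(W_{uv})_v$. Its error is bounded by $\delta=\delta_n(S)$, where $S$ is the number of inner solver steps:

$$
\delta_t^2:=\frac1M\sum_uW_2^2(\mu_u^{(t)},\nu_u^{(t)}),\qquad \mathbb E\,\delta_t^2\le\delta^2. \tag{2}
$$

Nguyen et al. use $\delta_n(S)$ to bound two errors. One is (2), which enters in the proof of their Theorem 2. The other is the resulting error in the displacement of the network barycenter. We need only (2).

Let $\mu_{\rm avg}^{(t)}$ be any barycenter of $(\mu_u^{(t)})_u$ with equal weights. The consensus error is

$$
\varepsilon^{(t)}=\frac1M\sum_uW_2^2(\mu_u^{(t)},\mu_{\rm avg}^{(t)}).
$$

## 5 Theoretical Analysis

In this section, we state the consensus and stationarity bounds. The appendices contain the complete proofs. We keep three of the four original assumptions.

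**Assumption 1 (Smoothness).** Each $\mathcal F_u$ is Wasserstein differentiable with $L$-Lipschitz gradient. That is, for optimally coupled $X$ and $Y$,

$$
\mathcal F_u(Y)=\mathcal F_u(X)+\langle\nabla\mathcal F_u(X),Y-X\rangle+o(\|Y-X\|)
$$

and $\|\nabla\mathcal F_u(X)-\nabla\mathcal F_u(Y)\|\le L\|X-Y\|$. Moreover, $\mathcal F\ge\mathcal F^*>-\infty$.

**Assumption 2 (Bounded Gradients).** For all $u$ and $X$, we have $\|\nabla\mathcal F_u(X)\|\le G$.

**Assumption 3 (Mixing).** $W$ is symmetric and doubly stochastic, with $\rho<1$.

In both theorems,

$$
C=C_0\,n^6M^5(1-\rho)^{-7},
$$

where $C_0$ is an absolute constant. The first theorem is a by-product and is not used to prove the second.

**Theorem 1 (Consensus).** *Under Assumptions 1–3 and (2),*

$$
\limsup_{t\to\infty}\mathbb E\,\varepsilon^{(t)}\le C(\eta^2G^2+\delta^2).
$$

**Theorem 2 (Stationarity).** *Under Assumptions 1–3 and (2), for all $0<\eta\le1/L$ and $T\ge1$,*

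$$
\frac1T\sum_{t=1}^T\mathbb E\big\|\nabla_{W_2}\mathcal F(\mu_{\rm avg}^{(t-1)})\big\|^2_{L^2(\mu_{\rm avg}^{(t-1)})}
\le\frac{2(\mathcal F(\mu_{\rm avg}^{(0)})-\mathcal F^*)}{\eta T}
+C\Big(\eta^2L^2G^2+\frac{\delta^2}{\eta^2}+\frac{\varepsilon^{(0)}}{\eta^2T}\Big).
$$

With a common initialization, $\varepsilon^{(0)}=0$ and Theorem 2 gives (1). Indeed, $\alpha<1$ places the denominators in (1) in $(5/6,1]$. It also forces $\rho^2<1/6$, so $C$ is then bounded in terms of $n$ and $M$ alone.

The original statement has no initialization term because its proof applies a limiting consensus bound at every round. It also leaves its hidden constants unspecified. Ours is independent of $d,L,G,\eta,\delta,T$ and the size of the prompts. Dependence on $n$ is necessary, as shown below. We have not optimized the exponents, and we do not know whether the dependence on $M$ can be removed for small $\rho$.

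## 6 Examples

These examples explain the form of Theorem 2 and play no part in its proof. In each, $\mathcal F_u(\mu)=\int V_u\,d\mu$ with $V_u$ smooth and compactly supported. The prompts stay bounded, and $\rho$ is zero or arbitrarily small.

We start the D-FROST merge from the client's own updated prompts and let its two regularization weights tend to zero. It then becomes the $k$-means iteration on the pooled prompts. All assignments below are strict, except between coincident representatives, which remain coincident. Hence, for each fixed $T$, the conclusions persist for small positive regularization.

**The local error (2) is needed.** Take $M=2$, $W=J$, and prompts $\{0,0,1\}$ and $\{0,1,1\}$ on the line. Let $V_1=V_2$ be supported in $(\frac14,\frac34)$, with derivative $1$ at $\frac12$. No prompt ever moves, so the displacement error of the network barycenter is zero. Yet that barycenter is $\{0,\frac12,1\}$ and has squared gradient $\frac13$, for every $\eta$ and in every round.

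**An initialization term is needed.** Take $M=2$, $W=J$, and prompts $\{\pm(1,\eta^2)\}$ and $\{\pm(0,1)\}$. Let $V_1=V_2\ge0$ be even and vanish near $(0,1)$ and $(\frac12,\frac12)$. Let its gradient be $(0,1)$ near $(1,0)$ and near $(\frac12,-\frac12)$.

For small $\eta$, the initial barycenter lies near $\{\pm(\frac12,\frac12)\}$ and minimizes $\mathcal F$. The first local step reverses the optimal matching. Both clients then merge exactly to the new barycenter, which lies near $\{\pm(\frac12,-\frac12)\}$. Both kinds of merge error vanish. At $T=2$, the average squared gradient is $\frac12$, while (1) is $\mathcal O(\eta^2)$.

**The constant must grow with $n$.** This example adapts the twisted states of coupled oscillators (Wiley, Strogatz, and Girvan 2006). Take $M=3$, $W=(1-\rho)J+\rho I$ with $\rho>0$, and $n$ large. In $\mathbb R^2=\mathbb C$, set

$$
\theta=\frac{2\pi}{3n},\qquad \eta=\sqrt\theta,\qquad r=\frac{1+2\cos\theta}{3},\qquad Q_u=\{e^{ik\theta}:k\equiv u \bmod 3\}.
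$$

Client $u$ starts at $Q_u$. The triples of least variance consist of consecutive points of $Q=\bigcup_uQ_u$. For the weights $(W_{uv})_v$, their middle point must lie in $Q_u$. Thus every network barycenter is supported on $rQ$, and the local barycenter at $u$ is $(1-\mathcal O(\theta^2))Q_u$. The merge sends $Q_u$ to $rQ_u$.

On the disc of radius $\theta/8$ about each $p\in Q$, prescribe $\nabla V_u=\theta p$ if $p\notin Q_u$, and $\nabla V_u=(1-r^{-1})p/\eta$ if $p\in Q_u$. Cutting off at radius $\theta/4$ achieves this with $L=\mathcal O(1)$ and $G=\mathcal O(\theta)$.

Each local step dilates by $1/r$, and the merge undoes it. Choosing the network barycenters as dilates of $Q_1$, both merge errors are $\mathcal O(\theta^2)$. Hence $\eta^2L^2G^2+\delta^2/\eta^2=\mathcal O(\theta^3)$, while the squared gradient stays above $\theta^2/4$. Letting $T\to\infty$ forces $C=\Omega(n)$.

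## 7 Conclusion

After an explicit shift, all clients follow gradient descent on the shared objective with error of order $\eta^2LG+\delta$. This gives the stationarity bound for D-FROST for every $\rho<1$. The best dependence of the constant on $n$ and $M$ remains open.

## A Additional Preliminaries

We say that $f=\sum_vc_v\mathcal F_v$ has *size at most $b$* if $\sum_v|c_v|\le b$. For such $f$ and any finitely valued $X,Y$, optimally coupled or not,

$$
\begin{aligned}
\|\nabla f(X)-\nabla f(Y)\|&\le bL\|X-Y\|,\\
|f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle|&\le\tfrac12bL\|X-Y\|^2.
\end{aligned} \tag{3}
$$

The reason is an observation of Cavagnari, Savaré, and Sodini (2023, Theorem 6.2). Put $X_s=(1-s)X+sY$. For $s'$ near a fixed $s$, the point $X_s$ is the nearest point to $X_{s'}$ in the finite support of $X_s$. Hence $(X_s,X_{s'})$ is an optimal coupling.

By Assumption 1, $s\mapsto\nabla f(X_s)$ has pointwise Lipschitz constant at most $bL\|X-Y\|$ everywhere, so it is Lipschitz with that constant. Also, $\frac{d}{ds}f(X_s)=\langle\nabla f(X_s),Y-X\rangle$. Integration gives (3).

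## B Theoretical Analysis (More Details)

Throughout this appendix, $\mathcal O(\cdot)$ hides only absolute constants. Set

$$
K^2=\frac{2M}{1-\rho},\qquad \gamma=\frac1{32n^3K^2},\qquad B=\frac{\sqrt M}{1-\rho},\qquad \ell=2B\eta L,\qquad \kappa=4B^2\eta^2LG.
$$

### Step 1. Approximate Barycenters Reduce Disagreement

For $M$-tuples of measures $x$ and $y$, define

$$
e(x,y)=\Big(\frac1M\sum_{u,v}W_{uv}W_2^2(x_u,y_v)\Big)^{1/2},\qquad a(y)=\min_xe(x,y).
$$

The function $e$ is symmetric because $W$ is. The minimum is attained when $x$ consists of local barycenters of $y$.

**Lemma 1 (Contraction).**

*(i) Any two of the measures in $x$ and $y$ are within distance $Ke(x,y)$. In particular, $W_2(y_u,y_v)\le Ka(y)$.*

*(ii) If $x$ and $y$ consist of prompt measures and $e(x,y)\le a(y)+p$, then*

$$
a(x)^2\le(1-\gamma/2)\,a(y)^2+10p^2/\gamma.
$$

*Proof.* Write $e=e(x,y)$.

(i) Fix one of the $2M$ measures, $\zeta$. Let $b_u=W_2(\zeta,x_u)-m$ and $c_v=W_2(\zeta,y_v)-m$, with $m$ chosen so that these $2M$ numbers sum to zero. Then $b^\top Jc\le0$, so $b^\top Wc\le\rho|b||c|$. By the triangle inequality,

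$$
Me^2\ge\sum_{u,v}W_{uv}(b_u-c_v)^2\ge(1-\rho)(|b|^2+|c|^2).
$$

The distance from $\zeta$ to any other of the measures is a difference of two of these numbers. Its square is therefore at most $2(|b|^2+|c|^2)\le K^2e^2$.

(ii) Draw $(u,v)$ with probability $W_{uv}/M$. Then draw $(X,Y)$ from an optimal permutation coupling of $x_u$ and $y_v$, so that $\|X-Y\|=e$.

By (i), an optimal permutation between any two of the measures moves each atom by at most $s=\sqrt nKe$. Let $U$ be the union of the $n$ closed balls of radius $2s$ about the atoms of $y_1$. Then $X$ and $Y$ always lie in a common ball, and each connected component of $U$ has diameter at most $4ns$.

Choose one point in each component. For $q\in U$, let $\xi(q)$ be $q$ minus the chosen point of its component. Then

$$
|\xi|\le4ns,\qquad \xi(X)-\xi(Y)=X-Y.
$$

The push-forwards of $x$ and $y$ by $I-\gamma\xi$ are competitors in the definitions of $a(y)$ and $a(x)$, respectively. Hence

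$$
\begin{aligned}
a(y)^2+a(x)^2&\le\|X-Y-\gamma\xi(X)\|^2+\|X-Y+\gamma\xi(Y)\|^2\\
&\le2e^2-2\gamma e^2+32\gamma^2n^3K^2e^2=(2-\gamma)e^2.
\end{aligned}
$$

Substituting $e\le a(y)+p$ gives $a(x)^2\le(1-\gamma)a(y)^2+4a(y)p+2p^2$. Finally, $4a(y)p\le\gamma a(y)^2/2+8p^2/\gamma$. ∎

*Proof of Theorem 1.* A local step moves each measure by at most $\eta G$. Therefore

$$
e(\mu^{(t)},\mu^{(t-1)})\le a(\mu^{+(t)})+\eta G+\delta_t\le a(\mu^{(t-1)})+2\eta G+\delta_t.
$$

Iterate Lemma 1(ii) in expectation, and use $\varepsilon^{(t)}\le K^2a(\mu^{(t)})^2$ from Lemma 1(i). ∎

### Step 2. Gradient Steps Preserve Barycenters Approximately

Suppose $\ell\le\frac12$, and let $f,g$ have size at most $2B$. By (3), the map $X\mapsto\eta\nabla f(X)$ is $\ell$-Lipschitz. This has three consequences.

- **(P1)** $\mathsf P_f$ multiplies $W_2$ distances by factors in $[1-\ell,1+\ell]$. For the lower bound, lift an optimal coupling of the images by sampling preimages conditionally.
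- **(P2)** $\mathsf P_f$ is onto. Given $Y$, the map $Z\mapsto Y+\eta\nabla f(Z)$ is a contraction on the finite-dimensional space of functions of $Y$. Its fixed point satisfies $Z-\eta\nabla f(Z)=Y$.
- **(P3)** $W_2(\mathsf P_f\mathsf P_g\mu,\mathsf P_{f+g}\mu)\le\kappa$. The two updates differ only in the argument of $\eta\nabla f$, and these arguments are at most $2B\eta G$ apart.

**Lemma 2 (Shifted Barycenters).** *Suppose $\ell\le\frac12$. Let $\nu$ be a barycenter of $\mu=(\mu_v)_v$ with weights $w$. Let each $f_v$ have size at most $B$, and put $f=\sum_vw_vf_v$ and $y_v=\mathsf P_{f_v}\mu_v$. Then, for every $\zeta$,*

$$
R_w(\mathsf P_f\nu,y)\le(1+\mathcal O(\ell))\,R_w(\zeta,y)+\mathcal O(\kappa).
$$

*Proof.* Put $k_v=f-f_v$, so that $\sum_vw_vk_v=0$. By (P2), we can write $\mu_v=\mathsf P_{k_v}\sigma_v$. For any coupling of $X\sim\zeta$ and $Z\sim\sigma_v$, expanding the square and applying (3) gives

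$$
\Big|\,\|X-Z+\eta\nabla k_v(Z)\|^2-\|X-Z\|^2-2\eta k_v(\zeta)-b_v\Big|\le\ell\|X-Z\|^2.
$$

Here $b_v=\eta^2\|\nabla k_v(Z)\|^2-2\eta k_v(\sigma_v)$ depends on neither $\zeta$ nor the coupling.

Every coupling of $\zeta$ and $\mu_v$ has the form $(X,Z-\eta\nabla k_v(Z))$. We minimize over couplings and sum with weights $w_v$. The terms $k_v(\zeta)$ cancel, leaving

$$
(1-\ell)R_w(\zeta,\sigma)^2\le R_w(\zeta,\mu)^2-\sum_vw_vb_v\le(1+\ell)R_w(\zeta,\sigma)^2.
$$

The middle expression is minimized at $\zeta=\nu$. With $\lambda=\frac{1+\ell}{1-\ell}$, it follows that $R_w(\nu,\sigma)\le\lambda^{1/2}R_w(\zeta,\sigma)$ for all $\zeta$. By (P1),

$$
R_w\big(\mathsf P_f\nu,(\mathsf P_f\sigma_v)_v\big)\le\lambda^{3/2}R_w\big(\mathsf P_f\zeta,(\mathsf P_f\sigma_v)_v\big).
$$

By (P2), $\mathsf P_f\zeta$ is an arbitrary measure. By (P3), $\mathsf P_f\sigma_v$ is within $\kappa$ of $y_v=\mathsf P_{f_v}\mathsf P_{k_v}\sigma_v$. Since $\lambda^{3/2}=1+\mathcal O(\ell)$, the claim follows. ∎

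### Step 3. Convergence to a Stationarity Neighborhood

*Proof of Theorem 2.* Let $c\in(0,\frac12)$ be a small absolute constant, fixed below. If $\ell>c\gamma$, the theorem is immediate, because every squared gradient is at most

$$
G^2\le4B^2(c\gamma)^{-2}\eta^2L^2G^2.
$$

We therefore assume $\ell\le c\gamma$.

**The shift.** Define functionals by $h_u^0=0$ and

$$
g_v^t=h_v^{t-1}+\mathcal F-\mathcal F_v,\qquad h_u^t=\sum_vW_{uv}\,g_v^t.
$$

The coefficient vectors of $g_v^t$ and $h_u^t$ are rows of $\sum_{k=0}^{t-1}(J-W^k)$ and $\sum_{k=1}^{t}(J-W^k)$, respectively. Each $J-W^k$ has zero column sums and operator norm at most $\rho^k$. Hence $\sum_uh_u^t=0$, and all these functionals have size at most $B$. Put

$$
z_u^t=\mathsf P_{h_u^t}\mu_u^{(t)},\qquad y_v^t=\mathsf P_{\mathcal F}z_v^{t-1},\qquad a_t=a(z^t).
$$

Then $a_0^2\le\varepsilon^{(0)}$, and $a(y^t)\le(1+\ell)a_{t-1}$ by (P1).

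**The shifted clients agree.** Since $g_v^t+\mathcal F_v=\mathcal F+h_v^{t-1}$, two uses of (P3) show that $\mathsf P_{g_v^t}\mu_v^{+(t)}$ is within $2\kappa$ of $y_v^t$. By (P1), $\mathsf P_{h_u^t}\nu_u^{(t)}$ is within $2W_2(\nu_u^{(t)},\mu_u^{(t)})$ of $z_u^t$.

Apply Lemma 2 to $\nu_u^{(t)}$, with $w_v=W_{uv}$, $f_v=g_v^t$, and $\zeta$ a local barycenter of $y^t$ at $u$. Taking the root mean square over $u$ gives

$$
e(z^t,y^t)\le a(y^t)+\mathcal O(\ell a_{t-1}+\kappa+\delta_t). \tag{4}
$$

By Lemma 1(ii),

$$
a_t^2\le\Big[(1-\gamma/2)(1+\ell)^2+\mathcal O(\ell^2/\gamma)\Big]a_{t-1}^2+\mathcal O\big((\kappa^2+\delta_t^2)/\gamma\big).
$$

Since $\ell\le c\gamma$, we can fix $c$ so that the bracket is at most $1-\gamma/4$. Summing over $t$ yields

$$
\sum_{t=0}^T\mathbb E\,a_t^2=\mathcal O\Big(\gamma^{-2}\big(\varepsilon^{(0)}+T\kappa^2+T\delta^2\big)\Big). \tag{5}
$$

**The barycenter follows client 1.** Apply Lemma 2 to $\mu_{\rm avg}^{(t)}$, with equal weights, $f_v=h_v^t$ and $\zeta=z_1^t$. Here $f=0$, so Lemma 1(i) gives

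$$
W_2(\mu_{\rm avg}^{(t)},z_1^t)\le R_w(\mu_{\rm avg}^{(t)},z^t)+R_w(z_1^t,z^t)=\mathcal O(Ka_t+\kappa).
$$

Lemma 1(i) also gives $W_2(z_1^t,\mathsf P_{\mathcal F}z_1^{t-1})\le Ke(z^t,y^t)$. Combining these estimates with (4) and (P1), we obtain

$$
r_t:=W_2\big(\mu_{\rm avg}^{(t)},\mathsf P_{\mathcal F}\mu_{\rm avg}^{(t-1)}\big)=\mathcal O\big(K(a_t+a_{t-1}+\kappa+\delta_t)\big). \tag{6}
$$

**Descent.** Couple $X\sim\mu_{\rm avg}^{(t-1)}$ and $Y\sim\mu_{\rm avg}^{(t)}$ so that $\|Y-X+\eta\nabla\mathcal F(X)\|=r_t$. By (3) and $L\le1/\eta$,

$$
\mathcal F(Y)-\mathcal F(X)\le\langle\nabla\mathcal F(X),Y-X\rangle+\frac{\|Y-X\|^2}{2\eta}
=-\frac\eta2\|\nabla\mathcal F(X)\|^2+\frac{r_t^2}{2\eta}.
$$

Sum over $t$, take expectations, and divide by $\eta T/2$. The left side of Theorem 2 is then at most

$$
\frac{2(\mathcal F(\mu_{\rm avg}^{(0)})-\mathcal F^*)}{\eta T}+\frac1{\eta^2T}\sum_{t=1}^T\mathbb E\,r_t^2.
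$$

By (5) and (6), the last term is

$$
\mathcal O\Big(\frac{K^2}{\gamma^2}\Big(B^4\eta^2L^2G^2+\frac{\delta^2}{\eta^2}+\frac{\varepsilon^{(0)}}{\eta^2T}\Big)\Big).
$$

Since $B\ge1$ and $K^2B^4\gamma^{-2}=\mathcal O\big(n^6M^5(1-\rho)^{-7}\big)$, the theorem follows. ∎
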